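# Convex hulls of entire binarized networks: Extended formulations, sumsets, and beating enumeration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many inequalities are needed to describe the convex hull of an entire binarized neural network. For a network with $n$ binary inputs, enumeration uses $2^n$. We show that if the network has $O(n)$ neurons, with any depth and any weights, then $2^{(1-\delta)n}$ inequalities suffice in an extended space, for some $\delta>0$. This follows from a theorem about all 0/1 polytopes: one with $N$ vertices in dimension $O(\log N)$ has extension complexity $O(N^{1-\delta})$. In particular, every 0/1 polytope in $\mathbb R^m$ has an extended formulation of size $O((2-\delta)^m)$ for an absolute constant $\delta>0$. The best previous bound we are aware of is $O(2^m/m)$. We also show that no such saving holds uniformly over networks with $O(n^2)$ neurons. The results are existential, and the constants $\delta$ are very small.

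**Keywords:** Binarized Neural Networks · Extended Formulations · 0/1 Polytopes.

## 1 Introduction

Binarized neural networks restrict their activations to $\{-1,+1\}$, which makes them cheap to store and evaluate [9]. It also makes their verification a discrete problem, usually attacked with satisfiability solvers [19] or mixed-integer programming (MIP) [11, 12]. The strength of a MIP approach depends on its linear programming (LP) relaxation. Lyu and Huchette [16] and Han and Gómez [8] describe the convex hull of one neuron, and Lubczyk and Neto [15] study pairs. However, Lyu and Huchette show that composing single-neuron hulls can give nothing beyond interval arithmetic. For ReLU networks, even composing the hulls of whole layers is incomplete [17].

This leads to the convex hull of the entire network, over which every linear verification objective is optimized exactly. One can always describe it by listing the activation patterns. We ask whether something exponentially smaller always exists.

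Networks can realize arbitrary sets of patterns, so this is a question about general 0/1 polytopes. The *extension complexity* $\operatorname{xc}(P)$ is the least number of inequalities in a linear system whose solution set projects onto $P$ [26]. Rothvoß [22] showed by counting that some 0/1 polytopes in $\mathbb R^m$ need $2^{(1-o(1))m/2}$ inequalities; see also [2], and [13] for recent lower bounds on relaxations. In the other direction, Fiorini, Kaibel, Pashkovich and Theis [5] improved the trivial bound $2^m$ to $O(2^m/m)$. To our knowledge, it was open whether the base 2 can be lowered. Polynomial savings over the number of vertices are known for polygons [24] and for certain random polytopes of fixed dimension [14], but they fail for general polytopes [14].

### 1.1 Contribution

We prove the following.

- *An exponential saving for every 0/1 polytope.* Every 0/1 polytope in $\mathbb R^m$ has extension complexity $O((2-\delta)^m)$. More generally, vertex enumeration is exponentially wasteful whenever the number of vertices is exponential in the dimension (Theorem 1).
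- *Sharp formulations for entire networks.* A network with $n$ binary inputs and $O(n)$ neurons has a MIP formulation with $2^{(1-\delta)n}$ inequalities whose LP relaxation is exact. For an arbitrary input domain, an analogous bound holds in terms of the width of the last hidden layer (Corollaries 1 and 2).
- *A limit on the number of neurons.* For every $\eta>0$, one hidden layer of $O(n^2)$ neurons with ternary weights can require $2^{(1-\eta)n}$ inequalities (Proposition 5).

The closest earlier constructions are those of Shitov [24] and of Kwan, Sauermann and Zhao [14]. From them we take the idea of sharing one term among many vertices and absorbing the error where there is slack. Their arguments work in fixed dimension. Our tools for high dimension are sumsets, regular ellipsoids and containers, and we credit each where it is used.

## 2 Formulations for entire networks

We consider networks with an input $x^0\in D$, hidden layers

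$$x^l=\operatorname{sign}(W^lx^{l-1}+b^l),\qquad l\in[p]:=\{1,\dots,p\},$$

and outputs that are affine in $x^p$. We take $\operatorname{sign}(0)=+1$, and the weights and biases are arbitrary. Let $S=\{(x^0,\dots,x^p):x^0\in D\}$. A MIP formulation is *sharp* if its LP relaxation projects onto the convex hull of the modeled set. Our main result is the following.

**Theorem 1.** *There is an absolute constant $c_1\ge1$ with the following property. Let $\alpha\in(0,1]$, let $\delta=(\alpha/2)^{c_1}$, and let $m$ be sufficiently large in terms of $\alpha$. Then every $X\subseteq\{0,1\}^m$ with $|X|\ge2^{\alpha m}$ satisfies*

$$\operatorname{xc}(\operatorname{Conv}(X))\le 2^{-\delta m}|X|.$$

**Corollary 1.** *There is an absolute $\delta>0$ such that every 0/1 polytope in $\mathbb R^m$ has extension complexity $O(2^{(1-\delta)m})$. In particular, if the last hidden layer has width $m$, this bound holds for $\operatorname{Conv}\{x^p:x^0\in D\}$, for any discrete or continuous domain $D$.*

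*Proof.* If there are fewer than $2^{m/2}$ vertices, enumerate them. Otherwise apply Theorem 1 with $\alpha=1/2$. □

**Corollary 2.** *For every $C>0$ there is a $\delta>0$ such that the following holds for large $n$. If $D\subseteq\{-1,+1\}^n$ and the network has at most $Cn$ hidden neurons, then $S$ has a sharp MIP formulation with at most $2^{(1-\delta)n}$ inequalities.*

*Proof.* After an affine change of coordinates, $S$ is a 0/1 set in a dimension between $n$ and $(C+1)n$. If $|D|<2^{n/2}$, enumerate. Otherwise apply Theorem 1 with $\alpha=1/(2C+2)$. The only integer points in the convex hull of a 0/1 set are the points of the set, so imposing integrality gives a sharp formulation. □

Quantized inputs such as pixels are covered by letting $n$ count their bits.

The rest of this section proves Theorem 1. A *slack function* of $X$ is an affine function $s(x)=c\cdot x+c_0$ that is strictly positive on $X$. A family $\mathcal G$ of nonnegative functions on $X$ *generates* a function if that function is a nonnegative combination of members of $\mathcal G$. Functions defined on a subset of $X$ are extended by zero. We use one direction of Yannakakis's theorem [26].

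**Lemma 1.** *If $\mathcal G$ generates every slack function of $X$, then $\operatorname{xc}(\operatorname{Conv}(X))\le|\mathcal G|$.*

*Proof.* Consider

$$Q=\Big\{\sum_{x\in X}\lambda_xx\;:\;\lambda\in\mathbb R^X,\ \sum_x\lambda_x=1,\ \sum_x\lambda_xg(x)\ge0\ \ \forall g\in\mathcal G\Big\}.$$

This set is convex and contains $X$. Every slack function is nonnegative on $Q$, so strict separation gives $Q=\operatorname{Conv}(X)$. □

**Conventions.** Fix $\alpha$, and set

$$I=567,\qquad B=3I^2,\qquad k=\lceil(2/\alpha)^{c_2}\rceil,\qquad \epsilon=1/k,$$

where $c_2$ is a large absolute constant. The dimension $m$ is always large in terms of $\alpha$. For $i\in[I]$, the symbol $E_i$ stands for a quantity bounded by

$$2^{\epsilon^i(\alpha^{-1}\log k)^{O(1)}m}.$$

The implied constant is absolute, does not depend on $c_2$, and may change between occurrences. Thus $E_i$ absorbs polynomial factors in $m$. Taking $c_2$ large ensures that

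$$E_i\le 2^{\epsilon^{i-1}m/10}\qquad\text{and}\qquad E_i\le2^{\alpha m/10}. \tag{1}$$

We write $\operatorname{osc}_Y f=\max_Yf-\min_Yf$. For a finite set $Z$ and a positive integer $h$, we write $hZ$ for the sumset $Z+\dots+Z$. For convex bodies, $tK$ is the dilate. By the Sauer–Shelah lemma, halfspaces cut at most $2^{m^3}$ distinct subsets from $\{0,1\}^m$.

The proof considers the low quantiles of a slack function. If they grow slowly, few points are nearly tight, and we correct for those points individually (Section 2.3). If they jump, the nearly tight points lie in one of a few small sets, which we treat in bulk (Section 2.4). Sections 2.1 and 2.2 provide the tools for the points that are not nearly tight.

### 2.1 Partitions from sumsets

Let $\mathcal K=\{k,k^2,\dots,k^{3B}\}$ and $\Lambda=(4/\alpha)\sum_{h\in\mathcal K}\log_2(h+1)$, so that $\Lambda=O(\alpha^{-1}\log k)$. Call $X$ *regular* if

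$$|hZ|\ge(|Z|/|X|)^\Lambda\,|hX|\qquad\text{for all nonempty } Z\subseteq X\text{ and all } h\in\mathcal K. \tag{2}$$

We find regular subsets by minimizing a growth ratio, in the spirit of Petridis [20].

**Lemma 2.** *Every nonempty $X_0\subseteq\{0,1\}^m$ contains a regular set $X$ with $|X|\ge2^{-\alpha m/4}|X_0|$.*

*Proof.* Let $X$ minimize $\Phi(X)=|X|^{-\Lambda}\prod_{h\in\mathcal K}|hX|$ over the nonempty subsets of $X_0$. For $Z\subseteq X$, each ratio $|hZ|/|hX|$ is at most 1, and their product is at least $(|Z|/|X|)^\Lambda$. This gives (2). Since $|hX_0|\le(h+1)^m$,

$$|X|^{-\Lambda}\le\Phi(X)\le\Phi(X_0)\le|X_0|^{-\Lambda}2^{\Lambda\alpha m/4}.\qquad\square$$

Until Section 2.5, the set $X\subseteq\{0,1\}^m$ is regular and has $N\ge2^{\alpha m/2}$ points. By Plünnecke's inequality, $|hX|^{1/h}$ is nonincreasing in $h$ (see [7]). Hence

$$|(h+j)X|\le|hX|^{1+j/h}\le|hX|\,(h+1)^{mj/h}. \tag{3}$$

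Call a slack function *$i$-deep* if it is at most 1 on at least $2^{-\epsilon^im}N$ points of $X$.

**Proposition 1.** *For each $i\in[I]$, the $i$-deep functions can be divided into $E_i$ types with the following property. For each type and each $j\in\{1,k,k^2,\dots,k^{3B-i}\}$, there is a partition of $jX$ into $E_i$ cells such that the linear part of every function of that type oscillates by at most $jk^{3i}$ on every cell.*

We call the cells for $j=1$ the *parts* of the type. The sets $F(y)$ below are a discrete analogue of Macbeath regions (compare [18]), and the last step is Ruzsa's covering argument [25].

*Proof.* Put $h=k^i$. For $y\in(h+1)X$, let $F(y)=\{x\in X:y-x\in hX\}$.

Let $s$ be $i$-deep and let $Z=\{x\in X:s(x)\le1\}$. By (2) and (3),

$$\frac{|hZ|}{|(h+1)X|}\ge\nu:=2^{-\Lambda\epsilon^im}(h+1)^{-m/h},\qquad\text{where } 1/\nu\le E_i.$$

The number of representations $y=x+u$ with $x\in Z$ and $u\in hZ$ is at most $|Z|$. Its average over $y\in(h+1)X$ is at least $\nu|Z|$. So it is at least $\nu|Z|/2$ for at least a $\nu/2$ fraction of these $y$, which we call good for $Z$.

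A random sample of $\lceil2m^3/\nu\rceil$ points of $(h+1)X$ misses the good points with probability at most $e^{-m^3}$. There are at most $2^{m^3}$ sets $Z$, so some sample contains a good point for each of them. Fix this sample, and let the type of $s$ be a good point $y$ in it.

Write $F=F(y)$. Then $|F|\ge\nu|Z|/2\ge N/E_i$. Since $s$ is affine, the sum of its values is the same over every representation of $y$ by $h+1$ points of $X$. One representation lies in $Z$, so this sum is at most $h+1$. By positivity, $0<s\le h+1$ on $F$.

Now let $h'=jh\in\mathcal K$. Choose a maximal set $V\subseteq jX$ for which the translates $v+h'F$, $v\in V$, are disjoint. They all lie in $(h'+j)X$, so (2) and (3) give

$$|V|\le\frac{|(h'+j)X|}{|h'F|}\le(h'+1)^{m/h}(N/|F|)^\Lambda\le E_i.$$

By maximality, every point of $jX$ lies in $v+h'F-h'F$ for some $v\in V$. Assign each point to one such $v$. On each resulting cell, the linear part of $s$ oscillates by at most $2h'(h+1)\le jh^3$. □

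### 2.2 Sharing inequalities between points

We next divide a subset of $X$ into exponentially large *rows*, so that a point with enough slack costs only a share of one generator per row. The first ingredient is an unbiased rounding of linear functions.

**Lemma 3.** *Fix $\sigma\in(0,1)$ and an integer $M\ge2$. Let $m$ be large and put $d=\lceil m/M\rceil$. Consider at most $2^m$ nonempty subsets $R$ of the unit ball of a Euclidean space of dimension at most $m$, each with at most $e^{\sigma^2d/24}$ points. There is a set $\mathcal N$ of at most $m^2M(7M/\sigma)^d$ vectors such that every $u$ in the unit ball is the mean of a random $\rho\in\mathcal N$ satisfying*

$$\mathbb E\max_{v\in R}|(\rho-u)\cdot v|\le7\sigma\qquad\text{for every } R.$$

*Proof.* We work in $\mathbb R^{Md}$ and project back at the end. Take a uniformly random orthogonal decomposition into $M$ subspaces of dimension $d$, with projections $P_1,\dots,P_M$. For a unit vector $z$, the Johnson–Lindenstrauss estimate [4] states that

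$$\Pr\big[\,\big|M|P_lz|^2-1\big|>\sigma\,\big]\le2e^{-\sigma^2d/12}.$$

Applying it in the directions $u+v$ and $u-v$ gives $|(MP_lu-u)\cdot v|\le\sigma$, except with probability $4e^{-\sigma^2d/12}$. Define

$$\xi(u,R)=\frac1M\sum_{l=1}^M\max_{v\in R}|(MP_lu-u)\cdot v|.$$

This quantity lies in $[0,M]$ and is $M$-Lipschitz in $u$. Its mean is at most $\sigma+4Me^{-\sigma^2d/24}\le2\sigma$.

Draw $m^2$ independent decompositions. By Hoeffding's inequality, their average of $\xi(u,R)$ exceeds $3\sigma$ with probability at most $e^{-2m^2\sigma^2/M^2}$. Take a union bound over all $R$ and over a $(\sigma/M)$-net of the unit ball, which has size $e^{O(m)}$ for fixed $\sigma$ and $M$. We obtain decompositions for which the average is at most $4\sigma$ for all $u$ and $R$.

Choose one of their $m^2M$ projections $P$ uniformly, and put $z=MPu$. Then $\mathbb Ez=u$. In the range of each $P$, fix a $\sigma$-net of the ball of radius $3M$ with at most $(7M/\sigma)^d$ points. Let $\mathcal N$ be the union of these nets.

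For each unit vector $e$ in the range of $P$, a net point $\rho$ within $\sigma$ of $z+2\sigma e$ satisfies $|\rho-z|\le3\sigma$ and $e\cdot(\rho-z)>0$. By separation, $z$ is a convex combination of net points within distance $3\sigma$. Round $z$ according to this combination. □

The second ingredient supplies a Euclidean structure. Let $\operatorname{cov}(K,L)$ be the least number of translates of $L$ that cover $K$, and let $K^\circ$ be the polar of $K$. We use Pisier's theorem on regular ellipsoids [21, Chapter 7]: there is an absolute constant $c_3$ such that every origin-symmetric convex body $K$ of dimension at most $m$ has a centered ellipsoid $\mathcal E_K$ with

$$\operatorname{cov}(K,t\mathcal E_K),\ \ \operatorname{cov}(\mathcal E_K,tK),\ \ \operatorname{cov}(K^\circ,t\mathcal E_K^\circ)\ \le\ e^{c_3m/t}\qquad\forall t\ge1. \tag{4}$$

A standard consequence, for two such bodies in the same space, is

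$$\operatorname{cov}(L^\circ,t^3\mathcal E_K^\circ)\le e^{3c_3m/t}\operatorname{cov}(K,L). \tag{5}$$

Indeed, composing coverings gives $\operatorname{cov}(\mathcal E_K,t^2\mathcal E_L)\le e^{2c_3m/t}\operatorname{cov}(K,L)$. By simultaneous diagonalization, the left side equals $\operatorname{cov}(\mathcal E_L^\circ,t^2\mathcal E_K^\circ)$. Composing with the covering of $L^\circ$ by $t\mathcal E_L^\circ$ yields (5).

**Proposition 2.** *Take $i\in[I]$, $b\in\{0,\dots,I\}$ and a nonempty $Y\subseteq X$, and put $r=\lceil2^{\epsilon^{18i+2b}m}\rceil$. There is a partition of $Y$ into at most $N/r+E_i$ rows of size at most $r$, and a family $\mathcal H$ of $E_i$ nonnegative functions on $Y$, with the following property.*

*Let $s$ be $i$-deep with $\operatorname{osc}_Ys\le k^B$, and let $f=\pm s+\text{constant}$. If $f\ge\epsilon^b$ on a union $U$ of rows, then $f\mathbb 1_U$ is generated by the row indicators together with $\{g\mathbb 1_U:g\in\mathcal H\}$.*

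*Proof.* Put $t=k^i$. We regard each symmetric body below as a body in its linear span, and restrict linear functions to that span.

*Step 1: A coarse Euclidean structure.* Let $K_1=\operatorname{Conv}(Y-Y)$. The set $Y$ lies in a translate of $K_1$, and the linear parts of the functions $s$ lie in $k^BK_1^\circ$. Measure lengths using $\mathcal E_{K_1}$ and its polar. By (4), we can split $Y$ into $E_i$ pieces $Y'$ of diameter at most $2t$. By (4) and Proposition 1, we can split the functions $s$ into $E_i$ classes, each of a single type, whose sets $\mathcal C$ of linear parts have diameter at most $2k^Bt$.

*Step 2: Covering a convex hull.* Fix $Y'$ and $\mathcal C$, and define

$$K=\operatorname{Conv}(Y'-Y'),\qquad L=\{v\in2K:|u\cdot v|\le k^{4i}\ \ \forall u\in\mathcal C-\mathcal C\}.$$

We claim that $\operatorname{cov}(K,L)\le E_i$. Let $j=k^{2B+4i}$. Given $v\in K$, average $j$ independent random points of $Y'-Y'$ with mean $v$, as in Maurey's empirical method. The expected squared error is at most $4t^2/j$. So there are $y,y'\in jY'\subseteq jX$ with $|v-(y-y')/j|\le2t/\sqrt j$. On this error, every $u\in\mathcal C-\mathcal C$ is at most $4k^Bt^2/\sqrt j=4$ in absolute value.

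Label $v$ by the two cells of $jX$ that contain $y$ and $y'$. There are $E_i$ labels. If $v$ and $\tilde v$ have the same label, Proposition 1 gives

$$|u\cdot(v-\tilde v)|\le8+4k^{3i}\le k^{4i}.$$

Hence $v-\tilde v\in L$, which proves the claim.

*Step 3: A finer Euclidean structure.* Now measure lengths using $\mathcal E_K$ and its polar. These depend on $Y'$ but not on $\mathcal C$. Since $\mathcal C-\mathcal C\subseteq k^{4i}L^\circ$, inequality (5) covers $\mathcal C$ by $E_i$ balls of radius $k^{4i}t^3=k^{7i}$. Collect their centers over all classes. Then every linear part has the form

$$c=c'+k^{7i}u,\qquad |u|\le1,$$

where $c'$ comes from a list of $E_i$ centers.

By (4), we can split $Y'$ into $E_i$ subsets, each contained in a ball of radius $t$ in the affine hull of $Y'$. Cut each subset into rows of size $r$, with at most one shorter row. Over all $Y'$, this gives at most $N/r+E_i$ rows. Let $y_R$ be the center of the ball used for the row $R$.

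*Step 4: The generators.* For each $Y'$, apply Lemma 3 to the sets $(R-y_R)/t$, with $M=k^i$ and $\sigma=\epsilon^{8i+b}/7$. The lemma applies because

$$\sigma^2d/24\ge\epsilon^{17i+2b}m/1176\ge\ln r,$$

and it gives $|\mathcal N|\le E_i$. For each vector $z=\pm(c'+k^{7i}\rho)$ with $c'$ a center and $\rho\in\mathcal N$, put the following function on $Y'$ into $\mathcal H$:

$$g_z(x)=\max_{x'\in R}z\cdot(x-x')\ge0,\qquad\text{where } R\text{ is the row of } x.$$

Given $s$, Lemma 3 provides a random such $z$ with $\mathbb Ez=c$ and

$$\mathbb E\max_{x\in R}|(z-c)\cdot(x-y_R)|\le7\sigma k^{8i}=\epsilon^b$$

for every row $R\subseteq Y'$. For $x\in R$, it follows that

$$s(x)-\mathbb Eg_z(x)=s(y_R)+\mathbb E\min_{x'\in R}z\cdot(x'-y_R)\ \ge\ \min_Rs-\epsilon^b.$$

The middle expression is constant on $R$. The same calculation applies to $-s$ with $-z$. Summing over the pieces $Y'$, we obtain a function $g$ generated by $\mathcal H$ such that $f-g$ is constant on each row $R$, with value at least $\min_Rf-\epsilon^b$. These values are nonnegative on the rows in $U$. □

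### 2.3 Slack functions without a jump

For a slack function $s$, let $\tau_i>0$ be the least $\tau$ for which $s/\tau$ is $i$-deep. Then

$$|\{x\in X:s(x)<\tau_i\}|<2^{-\epsilon^im}N. \tag{6}$$

For $21\le i<I$, we say that $s$ *jumps at $i$* if $\tau_{i+1}>k^{4i}\tau_i$.

Both cases use two-level hashing, as in [6]. Fix a prime $q\in(m^7,2m^7]$. Given a set $\Omega$ of at most $2^m$ objects, identify them with distinct polynomials over $\mathbb F_q$ of degree less than $m$. Let $\eta_a$ denote evaluation at $a\in\mathbb F_q$. Two objects collide under $\eta_a$ for fewer than $m$ values of $a$.

**Lemma 4.** *Let $\mathcal W$ be a family of at most $2^{m^3}$ subsets of $\Omega$, each of size at most $w$, where $1\le w\le 2^m$. There are at most $2wq^2$ subsets of $\Omega$, called groups, such that each object lies in at most $q$ groups and the following holds. For every $W\in\mathcal W$, some of the groups partition $\Omega$ and each contain at most one element of $W$.*

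*Proof.* Throw the objects independently into $\lceil w\rceil$ bins. A given bin receives at least $m^3$ elements of a given $W$ with probability at most $1/(m^3)!$. By a union bound, there is an outcome in which this never happens.

Let the groups be the intersections of a bin with a set $\{\eta_a=v\}$. For a given $W$ and a given bin, fewer than $m^6\cdot m<q$ values of $a$ cause a collision between elements of $W$ in that bin. Choose another value of $a$, separately for each bin. □

**Proposition 3.** *The slack functions without a jump are generated by at most $2^{-\epsilon^Im}N$ functions.*

*Proof.* Scale $s$ so that $\tau_{22}=1$, and put $\beta=\epsilon^{85}$. Then $s$ is 22-deep. Since there is no jump,

$$\tau_{21}\ge\epsilon^{84}\ge2\beta\qquad\text{and}\qquad\tau_I\le k^{2I^2}.$$

Apply Proposition 1 to the $I$-deep function $s/\tau_I$. Every part $Y$ of its type satisfies $\operatorname{osc}_Ys\le k^{3I+2I^2}\le k^B$. There are $E_I$ pairs of a type and a part. We fix one pair and generate $s\mathbb 1_Y$ for all $s$ of that type.

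Apply Proposition 2 to $Y$ with $i=22$ and $b=85$, so that $r=\lceil2^{\epsilon^{566}m}\rceil$. Call a row *bad* for $s$ if it contains a point with $s<2\beta$. By (6), there are at most $w=2^{-\epsilon^{21}m}N$ bad rows. There are at most $2^{m^3}$ possible sets of bad rows, so we may apply Lemma 4 to the set of rows. We identify a set of rows with its union. It now suffices to generate $s\mathbb 1_\Gamma$ for every group $\Gamma$ with at most one bad row.

Define the *bundle* $\Gamma_{a,v}$ as the union of the rows $R\subseteq\Gamma$ with $\eta_a(R)=v$. Number the points within each row from 1 upward. We use three kinds of generators:

1. the row indicators;
2. the restrictions of the members of $\mathcal H$ to each bundle;
3. for each bundle and each number in $[r]$, the indicator of the points of the bundle with that number.

If $\Gamma$ has no bad row, partition it into bundles and apply Proposition 2.

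Otherwise let $R^*$ be its bad row. Then $0<s\le2k^B$ on $Y$. For $x\in\Gamma$, let $\psi(x)$ be the fraction of $a\in\mathbb F_q$ for which the row of $x$ collides with $R^*$. Thus $\psi=1$ on $R^*$ and $\psi\le m/q$ elsewhere. Let $s^*(x)$ be the value of $s$ at the point of $R^*$ with the same number as $x$, or 0 if there is no such point. On $\Gamma$ we have the identity

$$s=(1-\psi)(s-\beta)+\psi s^*+\big[\beta(1-\psi)+\psi(s-s^*)\big]. \tag{7}$$

The first term is the average over $a$ of $\sum_{v\ne\eta_a(R^*)}(s-\beta)\mathbb 1_{\Gamma_{a,v}}$. On these bundles $s-\beta\ge\beta$, so Proposition 2 generates this term. The second term is the average over $a$ of $s^*\mathbb 1_{\Gamma_{a,\eta_a(R^*)}}$, which is generated by functions of the third kind.

For the last term, let $e_s=\psi(s-s^*)$. For fixed $(\Gamma,R^*)$, the map $s\mapsto e_s$ is linear on the space of affine functions. Its range has dimension at most $m+1$ and consists of functions that vanish on $R^*$. By Auerbach's lemma, the range has a basis $(f_l)$ with $\|f_l\|_\infty=1$ such that the coefficients in $e_s=\sum_l\gamma_lf_l$ satisfy $|\gamma_l|\le\|e_s\|_\infty$. Hence, for large $m$,

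$$\sum_l|\gamma_l|\le(m+1)\cdot2k^Bm/q\le\beta/2.$$

With $\chi=\mathbb 1_{\Gamma\setminus R^*}$, the last term of (7) equals

$$\beta\,(1-\psi-\chi/2)+\sum_l|\gamma_l|\,\big(\chi+\operatorname{sign}(\gamma_l)f_l\big)+\Big(\beta/2-\sum_l|\gamma_l|\Big)\chi.$$

The functions $1-\psi-\chi/2$, $\chi\pm f_l$ and $\chi$ are nonnegative on $\Gamma$, and they depend only on $(\Gamma,R^*)$. We add them as generators, at most $2m+4$ for each pair of a group and one of its rows.

Each row lies in at most $q$ groups, there are at most $2wq^4$ bundles, and $r+|\mathcal H|\le E_{22}$. Over all types and parts, the number of generators is therefore at most

$$E_I\Big(2^{-\epsilon^{566}m}N+E_{22}+2^{-\epsilon^{21}m}NE_{22}\Big).$$

Since $I=567$ and $N\ge2^{\alpha m/2}$, the bounds (1) make this at most $2^{-\epsilon^Im}N$. □

### 2.4 Slack functions with a jump

Here we place the nearly tight points in one of a few small sets. The argument is an elementary case of the container method [3, 23].

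**Proposition 4.** *The slack functions with a jump are generated by at most $2^{-\epsilon^Im/3}N$ functions.*

*Proof.* Fix $i$ with $21\le i<I$, and consider the functions that jump at $i$, scaled so that $\tau_i=1$. They are $i$-deep. Put $A=k^{3i}$ and $T=A+2$. Classify each part $Y$ of the type of $s$ as

- *low* if $\min_Ys<1$,
- *middle* if $1\le\min_Ys<T+1$,
- *high* if $\min_Ys\ge T+1$.

Let $W(s)$ be the union of the low and middle parts. Since $\operatorname{osc}_Ys\le A$, we have $s<3A$ on $W(s)$.

*Step 1: Few tuples are nearly tight together.* Fix a type, let $j=k^2$, and let $H\subseteq X^j$ be the union of the Cartesian powers $W(s)^j$ over our functions of this type.

Suppose that a cell of $jX$ contains the sum of a tuple from $W(s)^j$. Then any tuple $(x_1,\dots,x_j)\in X^j$ whose sum lies in that cell satisfies

$$\sum_ls(x_l)\le3Aj+Aj\le k^{4i}<\tau_{i+1}.$$

Since $s$ is positive, every $x_l$ has $s(x_l)<\tau_{i+1}$. By (6), the cell accounts for fewer than $(2^{-\epsilon^{i+1}m}N)^j$ tuples. There are $E_i$ cells, and (1) gives $E_i^{1/j}\le2^{\epsilon^{i+1}m/10}$. Therefore

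$$|H|<w^j,\qquad\text{where } w:=2^{-\epsilon^{i+1}m/2}N.$$

*Step 2: Containers.* For $0\le l\le j$, call a tuple in $X^l$ *heavy* if it is a prefix of at least $w^{j-l}$ members of $H$, and *light* otherwise. The empty tuple is light, and every tuple in $W(s)^j$ is heavy. Choose a longest light tuple with entries in $W(s)$, and let $l<j$ be its length.

Let $U$ consist of all $x\in X$ that extend this tuple to a heavy one. Then $W(s)\subseteq U$. Moreover $|U|w^{j-l-1}<w^{j-l}$, so $|U|<w$. We call $U$ a container.

Because $H$ is a union of products of parts, heaviness depends only on the parts containing the entries. So $U$ is a union of parts, and it is determined by the type and a list of fewer than $j$ parts. Over all types there are at most $(E_i)^{j+1}\le E_{i-2}$ containers.

*Step 3: The decomposition.* Apply Lemma 4 to $X$ and the family of all containers. For each container $U$, fix a partition of $X$ into groups that each meet $U$ at most once. Let $\pi(x)$ be the point of $U$ in the group of $x$, when there is one. For a function $f$ on $U$, define its *copy*

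$$f^\uparrow(x)=\begin{cases}f(\pi(x))&\text{if } x\notin U\text{ and }\pi(x)\text{ exists},\\0&\text{otherwise.}\end{cases}$$

Copying is linear and preserves nonnegativity.

Given $s$ with container $U$, define a function $\phi$ that is constant on each group of the partition. It equals $s(\pi(x))$ if $\pi(x)$ lies in a low part, it equals 0 if $\pi(x)$ lies in a middle part, and it equals $T$ in all other cases. Then

$$s=\phi+\sum_{Y\text{ middle}}\big(s\mathbb 1_Y+(T\mathbb 1_Y)^\uparrow\big)+\sum_{Y\text{ high}}(s-T)\mathbb 1_Y+\sum_{Y\text{ low}}\big((T-s)\mathbb 1_Y\big)^\uparrow. \tag{8}$$

To check this, first take $x\in U$. Then $\pi(x)=x$, all copies vanish, and the identity is immediate for each of the three kinds of part. If $x\notin U$, then $x$ lies in a high part. In that case $\phi(x)$ and the copies add up to $T$, and the remaining term is $s(x)-T$.

The group indicators generate $\phi$. For the other terms, note that $s\ge1$ on middle parts, $s-T\ge1$ on high parts, and $T-s\ge1$ on low parts. An $i$-deep function is also 1-deep, and $\operatorname{osc}_Ys\le A\le k^B$. So we may apply Proposition 2 to each part at level 1 with $b=0$. It generates these three functions, and also $T\mathbb 1_Y$, from $2^{-\epsilon^{18}m}N+E_1$ functions per part. We include these functions, together with their copies for every container that contains the part.

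There are at most $E_{i-2}\le E_{19}$ triples of a type, a container and a part. The total number of generators is at most

$$2wq^2+E_{19}\big(2^{-\epsilon^{18}m}N+E_1\big).$$

Here $w\le2^{-\epsilon^Im/2}N$. Summing over the fewer than $I$ values of $i$ and using (1) proves the bound. □

### 2.5 Formulating an arbitrary 0/1 set

*Proof of Theorem 1.* Now let $X\subseteq\{0,1\}^m$ be any set with $|X|\ge2^{\alpha m}$. While at least $2^{-\alpha m/4}|X|$ points remain, remove a regular subset of them using Lemma 2. Each removed set $X'$ has at least $2^{-\alpha m/2}|X|\ge2^{\alpha m/2}$ points. By Propositions 3 and 4, its slack functions are generated by at most $2\cdot2^{-\epsilon^Im/3}|X'|$ functions.

A slack function of $X$ restricts to a slack function of each $X'$. So these families, together with the indicators of the remaining points, generate every slack function of $X$. By Lemma 1,

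$$\operatorname{xc}(\operatorname{Conv}(X))\le\big(2\cdot2^{-\epsilon^Im/3}+2^{-\alpha m/4}\big)|X|\le2^{-\epsilon^Im/4}|X|.$$

Finally, $\epsilon^I/4\ge(\alpha/2)^{c_1}$ for a suitable absolute constant $c_1$. □

## 3 Analysis of the formulation

### 3.1 Wide layers require enumeration

Corollary 2 needs some restriction on the number of neurons. We derive this from the following counting lemma of Kaibel and Weltge [10]. Let $G$ be a finite set, and let $\mathcal D$ be a family of pairs of disjoint subsets of $G$. If $|a\cap b'|\ne1$ for all $(a,b),(a',b')\in\mathcal D$, then $|\mathcal D|\le2^{|G|}$.

**Proposition 5.** *Let $g$ divide $n$. There is a network on $D=\{-1,+1\}^n$ with one hidden layer of at most $4^gn^2$ neurons and weights in $\{-1,0,+1\}$ such that*

$$\operatorname{xc}(\operatorname{Conv}(S))\ge2^{(1-1/g)n}.$$

*Proof.* Split the inputs into $n/g$ blocks of size $g$. Let $G$ be the set of pairs consisting of a block and an assignment to it. An input $x$ selects a set $b(x)\subseteq G$ of size $n/g$.

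Include a neuron for each event $e\in b(x)$, and one for each event $\{e,e'\}\subseteq b(x)$ with $e,e'$ from different blocks. Each event is a conjunction of input literals, so ternary weights suffice. For every $a\subseteq G$, the quantity

$$(|a\cap b(x)|-1)^2=1-\sum_{e\in a}\mathbb 1[e\in b(x)]+2\sum_{\{e,e'\}\subseteq a,\ e\neq e'}\mathbb 1[e,e'\in b(x)]$$

is nonnegative and affine in the activations.

By Yannakakis's theorem [26], the matrix of these values, indexed by $(a,x)$, is a sum of at most $\operatorname{xc}(\operatorname{Conv}(S))$ nonnegative matrices of rank one. The support of each summand is a rectangle that avoids the entries with $|a\cap b(x)|=1$. By the counting lemma, it contains at most $2^{|G|}$ entries with $a\cap b(x)=\emptyset$. There are $2^n\cdot2^{|G|-n/g}$ such entries, and all of them are positive, so all must be covered. □

### 3.2 Size and construction

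The size of a formulation here is its number of inequalities. The constraints may be dense and have real coefficients. Our construction also starts from the list of activation patterns, so it does not give a verification algorithm that is faster than enumeration.

We have not optimized the constants. By Corollary 1 and [22], the largest extension complexity of a 0/1 polytope in $\mathbb R^m$ lies between $2^{(1/2-o(1))m}$ and $2^{(1-\delta)m}$ for large $m$. The exact exponent remains open. So does the question of whether the saving in Corollary 2 must tend to zero as the constant $C$ grows.

## References

1. Anderson, R., Huchette, J., Ma, W., Tjandraatmadja, C., and Vielma, J. P. Strong mixed-integer programming formulations for trained neural networks. *Mathematical Programming 183* (2020).
2. Averkov, G., Kaibel, V., and Weltge, S. Maximum semidefinite and linear extension complexity of families of polytopes. *Mathematical Programming 167* (2018).
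3. Balogh, J., Morris, R., and Samotij, W. Independent sets in hypergraphs. *Journal of the American Mathematical Society 28* (2015).
4. Dasgupta, S., and Gupta, A. An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Structures & Algorithms 22* (2003).
5. Fiorini, S., Kaibel, V., Pashkovich, K., and Theis, D. O. Combinatorial bounds on nonnegative rank and extended formulations. *Discrete Mathematics 313* (2013).
6. Fredman, M. L., Komlós, J., and Szemerédi, E. Storing a sparse table with O(1) worst case access time. *Journal of the ACM 31* (1984).
7. Gyarmati, K., Matolcsi, M., and Ruzsa, I. Z. A superadditivity and submultiplicativity property for cardinalities of sumsets. *Combinatorica 30* (2010).
8. Han, S., and Gómez, A. Single-neuron convexifications for binarized neural networks. Technical report (2021).
9. Hubara, I., Courbariaux, M., Soudry, D., El-Yaniv, R., and Bengio, Y. Binarized neural networks. In *Advances in Neural Information Processing Systems* (2016).
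10. Kaibel, V., and Weltge, S. A short proof that the extension complexity of the correlation polytope grows exponentially. *Discrete & Computational Geometry 53* (2015).
11. Khalil, E. B., Gupta, A., and Dilkina, B. Combinatorial attacks on binarized neural networks. In *International Conference on Learning Representations* (2019).
12. Kim, W., and Luedtke, J. On integer programming for the binarized neural network verification problem. arXiv:2510.01525 (2025).
13. Kothari, P. K., and Lin, A. D. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300 (2026).
14. Kwan, M., Sauermann, L., and Zhao, Y. Extension complexity of low-dimensional polytopes. *Transactions of the American Mathematical Society 375* (2022).
15. Lubczyk, D., and Neto, J. Neuron pairs in binarized neural networks robustness verification via integer linear programming. In *International Symposium on Combinatorial Optimization* (2024).
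16. Lyu, B., and Huchette, J. Verifying binarized neural networks: Convex relaxations, mixed-integer programming, and consistency. Manuscript.
17. Mao, Y., Zhang, Y., and Vechev, M. Expressiveness of multi-neuron convex relaxations in neural network certification. In *International Conference on Learning Representations* (2026).
18. Mustafa, N. H., and Ray, S. ε-Mnets: Hitting geometric set systems with subsets. *Discrete & Computational Geometry 57* (2017).
19. Narodytska, N., Kasiviswanathan, S. P., Ryzhyk, L., Sagiv, M., and Walsh, T. Verifying properties of binarized deep neural networks. In *AAAI Conference on Artificial Intelligence* (2018).
20. Petridis, G. New proofs of Plünnecke-type estimates for product sets in groups. *Combinatorica 32* (2012).
21. Pisier, G. *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press, 1989.
22. Rothvoß, T. Some 0/1 polytopes need exponential size extended formulations. *Mathematical Programming 142* (2013).
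23. Saxton, D., and Thomason, A. Hypergraph containers. *Inventiones Mathematicae 201* (2015).
24. Shitov, Y. Sublinear extensions of polygons. arXiv:1412.0728.
25. Tao, T., and Vu, V. *Additive Combinatorics*. Cambridge University Press, 2006.
26. Yannakakis, M. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences 43* (1991).
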